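# Sketching Effective $p$-Resistance via an Approximate Series Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of recovering the effective $p$-resistance between two vertices from short strings attached to the vertices, with no access to the graph. When $p=2$ this can be done because potentials superpose, and in the mincut limit $p\to1$ it can be done with a Gomory–Hu tree. We show that it can be done, to any fixed accuracy, for every fixed $1<p<\infty$. Let $0<\epsilon\le1/2$. The vertices of any connected $n$-vertex graph with weights in $[1,W]$ can be given sketches of $2^{(1/\epsilon)^C}\log n\log(nW)$ bits, where $C$ depends only on $p$, so that any two sketches determine the $p$-resistance within a factor $1+\epsilon$. All $\binom n2$ values follow, to the same accuracy, from the exact solutions of $2^{(1/\epsilon)^C}n\log(nW)$ network problems. The proof shows that, up to a small error, the current between any two vertices consists of two currents in series, each taken from a short list belonging to one endpoint.

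## 1 Introduction

Herbster and Lever [9] introduced the effective $p$-resistance in order to bound the mistakes of minimum $p$-seminorm interpolation. It measures the dissimilarity of two vertices, and $p$ sets the balance between connectivity and path length. It has since been used for clustering and semi-supervised learning [1, 8, 16]. Such applications need its value at many pairs, and when $p\ne2$ each pair poses a separate nonlinear problem on the whole graph.

We ask how separate these problems really are. Consider the following game. An *encoder* sees a graph and gives every vertex a string, its *sketch*. A *decoder*, who never sees the graph, receives two sketches and must report the $p$-resistance of the two vertices within a factor $1+\epsilon$. The aim is to keep every sketch short.

Two cases are classical. If $p=2$, the potential of a pair is the difference of two potentials that each depend on one vertex, and a random projection gives sketches of $\mathcal O(\epsilon^{-2}\log n)$ numbers [17]. If $p\to1$, all pairwise mincuts are recorded by one tree [6, 13]. The first argument needs linearity and the second needs the uncrossing of cuts, and neither is available for other $p$. In the limit $p\to\infty$, which corresponds to shortest paths, sketches must have $\Omega(n)$ bits.

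We prove that short sketches exist for every fixed $p\in(1,\infty)$ (Theorem 3). For fixed $p$ and $\epsilon$, an unweighted graph has sketches of $\mathcal O(\log^2n)$ bits. Approximately comparing one $p$-resistance with one threshold needs only a constant number of bits, if a constant probability of error is allowed. As in the theorem of Gomory and Hu, a nearly linear number of network problems determines all pairs (Corollary 4).

These results come from a structural theorem (Theorem 2). Send a unit current from a vertex $y$ to a distant ground and stop it at an equipotential. We show that for every $x$, one of these truncated currents is almost exactly in series with the current that joins its endpoints to $x$. Moreover, at each scale, $x$ needs to know only a bounded number of equipotentials, however many vertices lie nearby. The bound is independent of the graph, but it is exponential in a power of $1/\epsilon$.

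## 2 Background and preliminaries

Fix $p\in(1,\infty)$, and put $q=p/(p-1)$ and $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$. The letters $c$ and $C$ denote positive constants which depend only on $p$ and may change from line to line.

Let $\mathcal G=(V,E)$ be a connected graph with $n\ge2$ vertices and edge weights $A_{ij}>0$. Following [9], the *effective $p$-resistance* of distinct vertices is

$$r_p(x,y):=\Big(\min\Big\{\sum_{(i,j)\in E}A_{ij}|u_i-u_j|^p:\ u_x-u_y=1\Big\}\Big)^{-1},$$

and $r_p(x,x):=0$. We work with $\rho:=r_p^{1/(p-1)}$, the power of $r_p$ which adds in series [9, Lemma 6].

We will need to cut edges at interior points. We therefore regard edge $(i,j)$ as a wire of length $A_{ij}^{-1/(p-1)}$, with an arbitrary orientation. Integrals are taken over the union of the wires. Functions $u$ on the wires are continuous and piecewise linear, and $\|u\|^p:=\int|u'|^p$. Given its end values, $u$ has least energy on a wire when it is linear there, and this energy is $A_{ij}|u_i-u_j|^p$.

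A *load* $b$ is a finitely supported signed measure on the wires with total mass zero. We write $b(u)$ for the integral of $u$ against $b$, and $\|b\|_*:=\sup_{\|u\|\le1}b(u)$. The *potential* $h_b$ minimises $\frac1p\|h\|^p-b(h)$. Computing it is a finite convex problem on $\mathcal G$ subdivided at the support of $b$, which we call a *network problem*. The potential is determined up to an additive constant by

$$\int\varphi(h_b')\,u'=b(u)\qquad\text{for all }u. \tag{1}$$

We call $\varphi(h_b')$ the *current* and $\omega_b:=|h_b'|^p$ the *power density* of $b$. By (1) and Hölder's inequality, the total power satisfies

$$P(b):=\int\omega_b=\|b\|_*^q,\qquad\text{and so}\qquad\rho(x,y)=P(\delta_x-\delta_y).$$

In particular $\rho^{1/q}$ obeys the triangle inequality.

For nonnegative densities $\nu,\nu'$ we write $\nu(S):=\int_S\nu$, and we define their *affinity* by

$$\operatorname{aff}(\nu,\nu'):=\int\sqrt{\nu\nu'}.$$

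This is an inner product in $L^2$, which is why it can be sketched. Dividing all lengths by $\Delta$ leaves currents unchanged and divides potentials, powers and $\rho$ by $\Delta$. We refer to this as working *at scale* $\Delta$.

### 2.1 Previous work

The series, parallel and Thevenin laws for $p$-resistive networks are proved in [9]. That $\rho$ is a metric is shown in [8]; see also [2]. General distance sketches therefore apply. They approximate $\rho$ within a factor $2k-1$ using roughly $n^{1/k}$ words [18], so they give no saving at accuracy $1+\epsilon$.

Kalman and Krauthgamer [12] study $r_p^{1/p}$ as a family of "flow metrics". They ask which features of mincuts, resistances and shortest paths extend to the whole family, and they construct sparse graphs which preserve these metrics. A query to such a graph still requires a network problem on $n$ vertices. Saito and Herbster [16] approximate $r_p$ from the pseudoinverse of the Laplacian, with a ratio that depends on the graph. Linear substitutes for $p$-seminorm interpolation, accurate up to a constant factor, are known on trees [5, 10].

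To our knowledge, no sketch of polylogarithmic length and accuracy $1+\epsilon$ was known on general graphs for any $p\in(1,\infty)$ other than $2$. A Euclidean embedding of constant distortion would not supply one. Every metric with distances in $\{1,2\}$ has such an embedding, yet these metrics need $\Omega(n)$ bits per point.

Several of our tools have antecedents. Storing intermediate points of shortest paths is the hub method of [4]; our hubs are measures on equipotentials. Lemma 5 is in the spirit of the Brezis–Lieb lemma [3]. Lemma 7 is a version of the "good sets" of [15], proved by a minimum-norm progress argument like that of [9]. The representation of a current by a random path is standard [14].

## 3 Hub selection

We work at scale $1$, with the constants

$$D:=2^{q+1},\qquad T:=D+2,\qquad K:=(2^{1/q}+T^{1/q})^q.$$

Attach to any vertex an extra wire of length at least $T$, called the *lead*, and denote its free end by $o$. This does not change $\rho$ on $V$.

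For $y\in V$, the *depth function* $d_y$ is the potential of $\delta_o-\delta_y$, normalised by $d_y(y)=0$. We write $\omega_y:=|d_y'|^p$. The current of $d_y$ is a unit flow from $y$ to $o$. It is acyclic, since $d_y$ increases along it, so it is a mixture of paths. Thus there is a random path $X_y$ from $y$ to $o$, along which $d_y$ strictly increases, which uses each wire with probability $|d_y'|^{p-1}$.

We parametrise this path by depth, so that $d_y(X_y(t))=t$. The lead carries unit current, so $d_y(o)\ge T$ and $X_y(t)$ is defined for all $t\le T$.

Given $\eta\in(0,1/24]$, put $s:=\eta^2/(4K)$ and $J:=\lceil D/s\rceil$, so that $(J+1)s\le T$. For $0\le t\le Js$ we define three objects.

- The *section* $\mu_{y,t}$ is the law of $X_y(t)$. It has at most one atom inside each wire.
- The *head* is the density $H_{y,t}:=\omega_y\mathbf 1\{d_y<t\}$.
- The *band* is the density $B_{y,t}:=s^{-1}\omega_y\mathbf 1\{t<d_y<t+s\}$. It has mass one, by (2) below.

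**Definition 1** *A pair $(z,t)$, with $z\in V$, is a $\theta$-hub for $(x,y)$ if*

$$\operatorname{aff}(B_{y,t},B_{z,t})\ge1-\theta\qquad\text{and}\qquad\operatorname{aff}\big(H_{y,t},\,\omega_{\delta_x-\mu_{z,t}}\big)\le\theta.$$

The first condition says that the currents of $y$ and $z$ have merged by depth $t$. The second says that the current between $x$ and their common section avoids the head of $y$. The algorithm in Figure 1 starts at a large depth and moves towards $y$ until the second condition holds.

> **Parameters:** a vertex $x$ and $\eta\in(0,1/24]$
> **Input:** a set $Y_x\subseteq\{y\in V:\rho(x,y)\le2\}$
> **Initialisation:** $\mathcal L(x)=\emptyset$; call Select$(Y_x,Js)$
>
> **procedure** Select$(Y,t)$
> **while** $Y\ne\emptyset$ **do**
> 1. Pick $z\in Y$ and add $(z,t)$ to $\mathcal L(x)$.
> 2. Remove from $Y$ the set $R=\{y\in Y:\operatorname{aff}(B_{y,t},B_{z,t})\ge1-\eta\}$.
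> 3. Let $R'$ consist of those $y\in R$ for which $(z,t)$ is not an $\eta$-hub for $(x,y)$.
> 4. If $R'\ne\emptyset$, call Select$(R',t-s)$.

Figure 1: Hub selection

Step 2 always removes $z$. Also $R'$ is empty when $t=0$, because $H_{y,0}=0$. The algorithm therefore terminates.

**Theorem 2** *The list $\mathcal L(x)$ has the following properties.*

1. *For every $y\in Y_x$, it contains an $\eta$-hub for $(x,y)$.*
2. *For every $y\in V$, if $(z,t)\in\mathcal L(x)$ is a $3\eta$-hub for $(x,y)$, then*
$$\big|\rho(x,y)-P(\delta_x-\mu_{z,t})-t\big|\le C\eta^c.$$
3. *It has at most $\exp(\eta^{-C})$ entries.*

Part 1 holds by construction, and part 2 is proved in Section 4.1. Part 3 is the main difficulty and is proved in Appendix A.

## 4 Sketching a graph

Applying Theorem 2 at every scale gives our main result.

**Theorem 3** *For every $p\in(1,\infty)$ there is a constant $C$ such that the following hold for all $\epsilon\in(0,1/2]$, with decoders that depend only on $p$ and $\epsilon$.*

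1. *The vertices of any connected $n$-vertex graph with weights in $[1,W]$ have sketches of at most*
$$2^{(1/\epsilon)^C}\log n\,\log(nW)$$
*bits such that, for all $x$ and $y$, the decoder computes $r_p(x,y)$ within a factor $1+\epsilon$ from the sketches of $x$ and $y$.*
2. *For any connected graph with positive weights and any $r>0$, there is a random assignment of sketches of at most $2^{(1/\epsilon)^C}$ bits with the following property. For each pair $x,y$, with probability at least $2/3$, the decoder distinguishes $r_p(x,y)\le r$ from $r_p(x,y)\ge(1+\epsilon)r$.*

**Corollary 4** *In the setting of part 1, all values of $r_p$ can be computed within a factor $1+\epsilon$ from the exact solutions of $2^{(1/\epsilon)^C}n\log(nW)$ adaptively chosen network problems, each on a graph with at most $2|E|+2$ edges.*

We first develop the network laws behind Theorem 2. The sketches are constructed in Section 4.2.

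### 4.1 Hubs in $p$-resistive networks

#### 4.1.1 Fundamental properties

The path $X_y$ uses a wire with probability $|d_y'|^{p-1}$ and crosses it at speed $1/|d_y'|$. Hence, for $F\ge0$,

$$\mathbb E\int F(X_y(t))\,dt=\int F\,\omega_y. \tag{2}$$

In particular, $\omega_y\{t<d_y<t'\}\le t'-t$, with equality when $0\le t\le t'\le T$. Along the path, a function $u$ changes at rate $u'/d_y'$. So (2) gives, for $0\le t\le t'\le T$,

$$\mathbb E\big[\text{total variation of }u\circ X_y\text{ on }[0,t]\big]=\int_{\{d_y<t\}}|d_y'|^{p-1}|u'|, \tag{3}$$

$$\mathbb E\,|u(X_y(t'))-u(X_y(t))|^p\le(t'-t)^{p-1}\|u\|^p. \tag{4}$$

For (4) we have also used Hölder's inequality in time. Identity (3) remains true if both sides are restricted to a given subset of the wires.

The signed form of (3) reads

$$\mu_{y,t}(u)-u(y)=\int_{\{d_y<t\}}\varphi(d_y')u'.$$

By (1), the load $\mu_{y,t}-\delta_y$ therefore has potential $\min(d_y,t)$, power density $H_{y,t}$ and power $t$. The triangle inequality then gives

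$$P(\delta_x-\mu_{z,t})\le K\qquad\text{for }(z,t)\in\mathcal L(x). \tag{5}$$

Testing (1) against $\min(d_y,0)$ shows that $d_y\ge0$. Finally, if $a=d_y(z)$ then $\|\min(d_y,a)\|^p\le a$, so $a\le\rho(y,z)^{1/q}a^{1/p}$. That is,

$$0\le d_y(z)\le\rho(y,z). \tag{6}$$

#### 4.1.2 An approximate series law

Loads whose currents hardly meet behave as if they were in series.

**Lemma 5** *(Loads in series) If $P(b),P(\tilde b)\le K$ and $\operatorname{aff}(\omega_b,\omega_{\tilde b})\le\theta\le1$, then*

$$|P(b+\tilde b)-P(b)-P(\tilde b)|\le C\theta^c.$$

**Proof:** Let $h,\tilde h$ be the potentials, and put $m:=\int\max(\omega_b,\omega_{\tilde b})\le2K$. Since $\int\min(\omega_b,\omega_{\tilde b})\le\theta$, the number $m$ is within $\theta$ of $P(b)+P(\tilde b)$.

Put $I:=\varphi(h')+\varphi(\tilde h')$ and $u:=h+\tilde h$. At each point, split these sums into their larger and smaller terms. The inequalities of Minkowski and Hölder give

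$$\|I\|_{L^q}\le m^{1/q}+\theta^{1/q},\qquad\|u\|\le m^{1/p}+\theta^{1/p},\qquad\int Iu'\ge m-m^{1/q}\theta^{1/p}-m^{1/p}\theta^{1/q}.$$

By (1), $(b+\tilde b)(v)=\int Iv'$ for every $v$. Hence $P(b+\tilde b)\le\|I\|_{L^q}^q\le m+C\theta^c$. In the other direction, Young's inequality and $q-q/p=1$ give

$$P(b+\tilde b)\ge q\int Iu'-\frac qp\|u\|^p\ge m-C\theta^c.\qquad\blacksquare$$

Next we show that similar bands have interchangeable sections. No bound on $\rho(y,z)$ is assumed.

**Lemma 6** *(Equivalent sections) If $\operatorname{aff}(B_{y,t},B_{z,t})\ge1-\theta$ with $\theta\le1/8$, then*

$$\|\mu_{y,t}-\mu_{z,t}\|_*\le2s^{1/q}+8\big(T\sqrt{2\theta}\big)^{1/q}.$$

**Proof:** Let $g:=B_{y,t}-B_{z,t}$. Its positive and negative parts satisfy $g_+\le B_{y,t}$ and $g_-\le B_{z,t}$, and they have a common mass $\lambda$. By Cauchy–Schwarz, $\lambda\le\sqrt{2\theta}\le1/2$.

Fix $u$ with $\|u\|\le1$. By (2), $B_{y,t}$ is the density of $X_y(\tau)$ for $\tau$ uniform on $(t,t+s)$. So (4) gives

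$$\int|u-u(y)|^pB_{y,t}\le T^{p-1},\qquad\Big|\int uB_{y,t}-\mu_{y,t}(u)\Big|\le s^{1/q}, \tag{7}$$

and likewise for $z$. Now write

$$\int gu=\int g_+\,(u-u(y))-\int g_-\,(u-u(z))+\lambda\,(u(y)-u(z)).$$

By Hölder's inequality and the first bound in (7), each integral on the right is at most $(\lambda T)^{1/q}$ in absolute value. The same bound gives $|u(y)-u(z)|\le2T^{1/q}+|\int gu|$. Since $\lambda\le1/2$, rearranging yields $|\int gu|\le8(\lambda T)^{1/q}$. The second bound in (7) completes the proof. ■

**Proof of Theorem 2, part 2:** We decompose

$$\delta_x-\delta_y=(\delta_x-\mu_{z,t})+(\mu_{y,t}-\delta_y)+(\mu_{z,t}-\mu_{y,t}).$$

The first two loads have power at most $K$, and their power densities have affinity at most $3\eta$. By Lemma 5, the power of their sum is within $C\eta^c$ of $P(\delta_x-\mu_{z,t})+t$. By Lemma 6, the third load has norm at most $C\eta^c$. All these norms are bounded by a constant, so adding the third load changes the power by at most $C\eta^c$. ■

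### 4.2 Constructing the sketches

We use the following standard form of the Johnson–Lindenstrauss lemma [11]. Given $N\ge2$ vectors of squared norm at most $K$ in a Hilbert space, a scaled Gaussian map into $\mathbb R^m$, with $m=\lceil C\eta^{-2}\log N\rceil$, preserves all their inner products and squared norms within $\eta/2$, with probability at least $2/3$.

On this event, round each coordinate to a multiple of $\eta/(10K\sqrt m)$. Inner products are then correct within $\eta$. Each rounded vector is described by an integer vector of $\ell_1$-norm at most $Cm/\eta$, and so by $Cm/\eta$ bits.

**Proof of Theorem 3:** Let $\Lambda:=\exp(\eta^{-C})$ bound both $J+1$ and the list size. Fix a scale $\Delta$. For each vertex $x$, run Figure 1 at this scale with any set $Y_x$ that satisfies

$$\{y:\rho(x,y)\le\Delta\}\subseteq Y_x\subseteq\{y:\rho(x,y)\le2\Delta\}. \tag{8}$$

Using one Gaussian map for all vertices, $x$ stores:

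- for each $t\in\{0,s,\dots,Js\}$, the rounded images of $\sqrt{H_{x,t}}$ and $\sqrt{B_{x,t}}$;
- for each $(z,t)\in\mathcal L(x)$, the index $t/s$, the number $P(\delta_x-\mu_{z,t})$ to accuracy $\eta$, and the rounded images of $\sqrt{B_{z,t}}$ and $\sqrt{\omega_{\delta_x-\mu_{z,t}}}$.

By (5), all these functions have squared $L^2$-norm at most $K$.

Given the sketches of $x$ and $y$, the decoder estimates the two affinities of Definition 1 for each entry of $\mathcal L(x)$. It *accepts* the entry if the first estimate is at least $1-2\eta$ and the second is at most $2\eta$. When the inner products are correct within $\eta$, every $\eta$-hub is accepted and every accepted entry is a $3\eta$-hub.

Let $\epsilon':=c\epsilon$ for a small constant $c$, and take $\eta$ to be a sufficiently high fixed power of $\epsilon'$. Theorem 2 then gives two guarantees.

- (a) If $y\in Y_x$, some entry is accepted.
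- (b) For any $y$, an accepted entry yields $\rho(x,y)$ with additive error at most $\epsilon'\Delta$.

For part 1, testing with the indicator of a vertex gives $r_p\ge1/(nW)$ on distinct pairs. Sending a unit flow along a path gives $\rho\le n$. Hence $C\log(nW)$ dyadic scales cover all values of $\rho$. We take the lead long enough for the largest scale. At each scale at most $4n\Lambda$ functions are stored, and we fix a Gaussian map that is correct for all of them. Each sketch then has at most

$$C\Lambda\eta^{-3}\log(n\Lambda)\log(nW)$$

bits, which is of the required form. We also store the name of the vertex, to detect $x=y$.

The decoder answers from the smallest scale $\Delta$ at which it accepts an entry. By (a), $\Delta<2\rho(x,y)$. By (b), the relative error in $\rho(x,y)$ is therefore at most $2\epsilon'$. Raising the estimate to the power $p-1$ gives $r_p(x,y)$ within a factor $1+\epsilon$.

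For part 2, use the single scale $\Delta=r^{1/(p-1)}$. The map now has to be correct only on the at most $4\Lambda$ functions of the given pair, so $m$ is independent of $n$. A vertex whose rounded vectors exceed the bit budget receives an arbitrary sketch. The decoder reports $r_p\le r$ exactly when some accepted entry gives an estimate of at most $(1+\epsilon')\Delta$. Correctness follows from (a) and (b). ■

**Proof of Corollary 4:** The same $n$ depth functions serve at every scale. Each list entry requires one further network problem, with load $\delta_x-\mu_{z,t}$, and this subdivides each wire at most once. The remaining work in Figure 1 consists of integrating piecewise constant functions.

It remains to find sets that satisfy (8). We proceed downwards from the largest scale, where $Y_x=V$. At scale $2\Delta$, the list gives $\rho(x,y)$ within $2\epsilon'\Delta\le\Delta/2$ for every $y$ in the current set. Keeping those $y$ whose estimate is at most $3\Delta/2$ gives a set that satisfies (8) at scale $\Delta$. ■

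We consider three examples.

**Tree graph.** Here $X_y$ is the path from $y$ to the lead, and every section is a single point. When $t$ is the depth at which the paths from $x$ and $y$ meet, $\rho(x,y)=P(\delta_x-\mu_{y,t})+t$ holds exactly. This is the ordinary series law.

**Clique graph.** In an unweighted clique all distinct pairs are at the same distance. No third vertex is even approximately in series with a pair, so a scheme that used only vertices as hubs would need lists of size $\Omega(n)$. This is why we use sections.

**Bipartite graphs.** The sketch length must grow exponentially with $p$. For large $p$, let $k=\lfloor3^{p/2}/2\rfloor$, and consider the $2^{(k-1)^2}$ subgraphs of $K_{k,k}$ that contain a fixed spanning tree. Take $x,y$ on opposite sides. If they are adjacent, then $r_p(x,y)\le1$. Otherwise, testing with the graph distance from $x$ gives $r_p(x,y)\ge3^p/k^2\ge4$. Sketches of accuracy $3/2$ thus determine the graph, and one of them has $\Omega(3^{p/2})$ bits.

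## 5 Discussion

We have shown that, for fixed $p$ and accuracy, the effective $p$-resistances of a graph with polynomially bounded weights can be read from sketches of polylogarithmic length. Superposition, which explains this when $p=2$, is replaced by an approximate series decomposition with a bounded number of choices per vertex and scale.

We note the following open problems. Our dependence on $1/\epsilon$ is exponential, whereas it is quadratic when $p=2$; we do not know whether a polynomial suffices for all $p$. Corollary 4 counts exact network problems and does not give a construction in nearly linear time. Finally, one may ask whether short sketches of $k+1$ vertices can approximately determine the value at one of them of the minimum $p$-seminorm interpolant of labels on the others. This would give the algorithm of [9] a counterpart of the kernel representation available at $p=2$.

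## References

[1] M. Alamgir and U. von Luxburg. Phase transition in the family of $p$-resistances. In *NIPS*, 2011.

[2] N. Albin, J. Clemens, N. Fernando, and P. Poggi-Corradini. Blocking duality for $p$-modulus on networks and applications. arXiv:1612.00435.

[3] H. Brezis and E. Lieb. A relation between pointwise convergence of functions and convergence of functionals. *Proc. Amer. Math. Soc.*, 88:486–490, 1983.

[4] E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.*, 32:1338–1355, 2003.

[5] C. Fefferman and B. Klartag. Linear extension operators for Sobolev spaces on radially-symmetric binary trees. arXiv:2301.13792.

[6] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM*, 9:551–570, 1961.

[7] O. Hanner. On the uniform convexity of $L^p$ and $l^p$. *Ark. Mat.*, 3:239–244, 1956.

[8] M. Herbster. A triangle inequality for $p$-resistance. In *NIPS Workshop on Networks Across Disciplines*, 2010.

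[9] M. Herbster and G. Lever. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. In *COLT*, 2009.

[10] F. Jiang and G. K. Luli. Bounded linear Sobolev extension operators on weighted trees via martingales and complemented subspaces of $\ell_p$. arXiv:2612.23729.

[11] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

[12] L. Kalman and R. Krauthgamer. Flow metrics on graphs. arXiv:2112.06916.

[13] M. Katz, N. A. Katz, A. Korman, and D. Peleg. Labeling schemes for flow and connectivity. *SIAM J. Comput.*, 34:23–40, 2004.

[14] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[15] M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.*, 366:1551–1585, 2014.

[16] S. Saito and M. Herbster. Multi-class graph clustering via approximated effective $p$-resistance. In *ICML*, 2023.

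[17] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40:1913–1926, 2011.

[18] M. Thorup and U. Zwick. Approximate distance oracles. *J. ACM*, 52:1–24, 2005.

## A List size analysis (Theorem 2, part 3)

We show that every large subset of $Y_x$ contains many vertices whose currents resemble a sunflower. There is a depth $a$ before which the currents are nearly disjoint, and after which two of them nearly coincide. We find $a$ in A.1, prove disjointness in A.2 and coincidence in A.3, and complete the proof in A.4.

Any $y,z\in Y_x$ satisfy $\rho(y,z)\le(2\cdot2^{1/q})^q=D$, so (6) gives $0\le d_y(z)\le D$. Throughout, $\gamma\in(0,1/2]$ is smaller than a suitable constant depending on $p$, and $\zeta$ is defined by

$$\sqrt\zeta:=\tfrac\gamma2\exp(-\gamma^{-2p}). \tag{9}$$

### A.1 Homogeneous sets

We call a nonempty set $Z\subseteq Y_x$ *homogeneous with depth* $a\in[0,D]$ if, for every $y\in Z$, all but at most $\zeta|Z|$ of the vertices $z\in Z$ satisfy

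$$a\le d_y(z)\le a+2\gamma.$$

**Lemma 7** *Every nonempty $Y\subseteq Y_x$ has a homogeneous subset of size at least $\exp(-\gamma^{-C})|Y|$.*

**Proof:** For nonempty $U\subseteq Y$, define

$$\Phi(U):=\min\{\|\mu-\delta_x\|_*:\mu\text{ a probability measure on }U\}\in[0,2^{1/q}].$$

Put $\xi:=\zeta\gamma/(4D)$. Given $y\in U$, sort $U$ by the value of $d_y$, and let $U_1$ and $U_2$ consist of the first and the last $\lceil\xi|U|\rceil$ vertices. We say that $y$ *splits* $U$ if $\min_{U_2}d_y>\max_{U_1}d_y+\gamma$.

Suppose that $y$ splits $U$. Let $\mu_i$ attain $\Phi(U_i)$, and let $I_i$ be the current of $\mu_i-\delta_x$, so that $\|I_i\|_{L^q}=\Phi(U_i)\le2$. The function $\min(d_y,D)$ agrees with $d_y$ on $U$ and has norm at most $D^{1/p}$. Testing against it gives

$$\|I_1-I_2\|_{L^q}\ge\|\mu_1-\mu_2\|_*\ge\gamma D^{-1/p}.$$

The space $L^q$ is uniformly convex: two vectors of its unit ball at distance $\tau$ have a midpoint of norm at most $1-c\tau^{\max(2,q)}$ [7]. Therefore

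$$\Phi(U)\le\big\|\tfrac12(I_1+I_2)\big\|_{L^q}\le\max_i\Phi(U_i)-c\gamma^{\max(2,q)}.$$

Start from $U=Y$. As long as some vertex of $U$ splits it, replace $U$ by the set $U_i$ with the larger value of $\Phi$. Since $\Phi$ is bounded, this stops after at most $C\gamma^{-\max(2,q)}$ steps. Each step keeps at least a fraction $\xi$ of the vertices.

For each $y$ in the final set $U$, all but at most $2\xi|U|$ of the values of $d_y$ on $U$ lie in an interval of length $\gamma$. These values lie in $[a_y,a_y+2\gamma]$ for some multiple $a_y\in[0,D]$ of $\gamma$. Let $Z$ consist of the vertices with the most frequent value of $a_y$. Then $|Z|\ge\gamma|U|/(2D)$, so $2\xi|U|\le\zeta|Z|$ and $Z$ is homogeneous. The bound on its size follows from (9). ■

In A.2 and A.3, $Z$ is homogeneous with depth $a$ and has size $M\ge\zeta^{-1/2}$.

### A.2 The heads are nearly disjoint

**Lemma 8** *There are sets $S_y\subseteq\{d_y<a\}$, for $y\in Z$, such that each point lies in at most $\gamma M$ of them and*

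$$\frac1M\sum_{y\in Z}\omega_y\big(\{d_y<a\}\setminus S_y\big)\le C\gamma.$$

**Proof:** Put $f_y:=(a-d_y)_+$, and let $F_1\ge\dots\ge F_M$ be the functions $f_y$, $y\in Z$, sorted pointwise. At all but finitely many points, the derivatives of the $F_k$ are a permutation of those of the $f_y$. Hence

$$\sum_k\|F_k\|^p=\sum_y\|f_y\|^p\le MD. \tag{10}$$

Let $k_1:=\lceil\gamma M\rceil$, and call a point *crowded* if $F_{k_1}\ge\gamma$ there. Let $\pi_y$ be the probability that $X_y$ visits a crowded point at which $f_y\ge\gamma$. We first show that $\pi_y$ is small on average.

By homogeneity, at most $\zeta M^2$ pairs $(z,y)\in Z^2$ have $f_z(y)>0$. Call $y\in Z$ *typical* if $f_z(y)>0$ for at most $\sqrt\zeta M$ vertices $z\in Z$. All but at most $\sqrt\zeta M$ vertices are typical. Put

$$\sigma:=\frac1M\sum_{y\text{ typical}}\pi_y.$$

Fix $k$ with $\sqrt\zeta M<k\le k_1$. If $y$ is typical, then $F_k(y)=0$. On the event defining $\pi_y$, the function $F_k$ rises from $0$ to $\gamma$ along $X_y$ while $f_y\ge\gamma$. Its variation along the part of the path inside

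$$S_{y,k}:=\{f_y\ge\gamma>F_k\}$$

is then at least $\gamma$. A point belongs to fewer than $k$ of the sets $S_{y,k}$, since fewer than $k$ of the $f_y$ can exceed $F_k$. By (3) and Hölder's inequality,

$$\gamma\sigma M\le\sum_y\int_{S_{y,k}}|d_y'|^{p-1}|F_k'|\le(MD)^{1/q}\big(k\|F_k\|^p\big)^{1/p}.$$

Thus $\|F_k\|^p\ge(\gamma\sigma)^pM/(kD^{p-1})$.

Since $\sqrt\zeta M\ge1$, the sum of $1/k$ over our range of $k$ is at least $\ln\big(\gamma/(2\sqrt\zeta)\big)=\gamma^{-2p}$. Summing over $k$ and comparing with (10) gives $\sigma\le D\gamma$. The average of $\pi_y$ over all of $Z$ is therefore at most $(D+1)\gamma$.

Let $S_y$ be the set of uncrowded points at which $f_y\ge\gamma$. A point lies in at most $k_1-1\le\gamma M$ of these sets. By (2), $\omega_y(\{d_y<a\}\setminus S_y)\le\gamma+D\pi_y$, and the lemma follows. ■

Consequently no single density can overlap many of the heads.

**Corollary 9** *For $\alpha\in\{1/2,1/p\}$ and every density $\nu$ of mass at most $K$,*

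$$\frac1M\sum_{y\in Z}\int_{\{d_y<a\}}\omega_y^{1-\alpha}\nu^\alpha\le C\gamma^c.$$

**Proof:** Apply Hölder's inequality separately on $S_y$ and on the rest of $\{d_y<a\}$. The term indexed by $y$ is at most

$$D^{1-\alpha}\nu(S_y)^\alpha+K^\alpha\,\omega_y\big(\{d_y<a\}\setminus S_y\big)^{1-\alpha}.$$

The average of $\nu(S_y)$ is at most $\gamma K$. Now use Lemma 8 and Jensen's inequality. ■

### A.3 The currents merge at depth $a$

For real $v,w$, let $\beta(v,w):=(\varphi(v)-\varphi(w))(v-w)\ge0$. This is the symmetrised Bregman divergence of $|\cdot|^p/p$. We need two scalar inequalities:

$$\big(|v|^{p/2}-|w|^{p/2}\big)^2\le C\beta(v,w), \tag{11}$$

$$|v|^{p-1}|v-w|\le\lambda|v|^p+C\lambda^{-1}\beta(v,w)\qquad(0<\lambda\le1). \tag{12}$$

Inequality (11) is Cauchy–Schwarz applied to $\int_w^v|t|^{p/2-1}dt$. Inequality (12) is immediate if $|v-w|\le\lambda|v|$. Otherwise it follows from $|\varphi(v)-\varphi(w)|\ge c\lambda|v|^{p-1}$.

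The idea of the next lemma is that the total divergence between $d_y'$ and $d_z'$ equals $d_y(z)+d_z(y)$, which is about $2a$. The two disjoint heads account for almost all of it, so the currents must agree elsewhere.

**Lemma 10** *There are distinct $y,z\in Z$ such that, for all $t\in[a,Js]$,*

$$\operatorname{aff}(B_{y,t},B_{z,t})\ge1-C\gamma^c/s.$$

**Proof:** *Choosing the pair.* Let $v_z:=\min((d_z-a)_+,1)$, so that $\|v_z\|^p\le1$, and put

$$e(y,z):=\int_{\{d_y<a\}}|d_y'|^{p-1}|v_z'|.$$

Apply Corollary 9 with $\alpha=1/p$ and $\nu=|v_z'|^p$. It shows that the average of $e$ over $Z^2$ is at most $C\gamma^c$.

At least a fraction $1-2\zeta-1/M\ge1/2$ of the pairs in $Z^2$ are distinct and satisfy $d_y(z),d_z(y)\in[a,a+2\gamma]$. We may therefore fix such a pair, and a number $\delta=C\gamma^c<1$, for which

$$e(y,z)+e(z,y)+4\gamma\le\delta.$$

*Bounding the divergence.* Let $u$ be the function $(d_y-a)_+-(d_z-a)_+$ truncated to $[-1,1]$. Then $|u(y)|,|u(z)|\le2\gamma$. Subtracting the equations (1) for $d_y$ and $d_z$ gives

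$$\int\big(\varphi(d_y')-\varphi(d_z')\big)u'=u(z)-u(y)\le4\gamma.$$

Up to a null set, $u'$ vanishes outside the following three subsets of $\{|u|<1\}$.

- On $U_0$, where $d_y>a$ and $d_z>a$, the integrand is $\beta(d_y',d_z')$.
- On $U_1$, where $d_y\le a<d_z$, we have $u=-v_z$, and the integrand is $\omega_z-\varphi(d_y')v_z'$.
- On $U_2$, where $d_z\le a<d_y$, we have $u=v_y$, and the integrand is $\omega_y-\varphi(d_z')v_y'$.

The integrals of the two cross terms are bounded by $e(y,z)$ and $e(z,y)$. Hence

$$\int_{U_0}\beta(d_y',d_z')+\omega_z(U_1)+\omega_y(U_2)\le\delta. \tag{13}$$

*Aligning the depths.* By (3), the expected variation of $u$ along $X_y$ up to depth $T$ is at most

$$e(y,z)+\omega_y(U_2)+\int_{U_0\cap\{d_y<T\}}|d_y'|^{p-1}|d_y'-d_z'|.$$

By (13), and (12) with $\lambda=\sqrt\delta$, this is at most $C\sqrt\delta$. Put $\kappa:=\delta^{1/4}$. Since $|u(y)|\le\delta$, Markov's inequality shows that $|u|<\kappa$ on this whole part of the path, except with probability at most $C\kappa$.

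Now fix $t\in[a,Js]$, and let

$$Q:=\{t+\kappa<d_y<t+s-\kappa\}\cap\{|u|<\kappa\}.$$

By (2), $\omega_y(Q)\ge s-C\kappa$. On $Q$ we have $d_y-a>\kappa$ and $|u|<\kappa<1$, so $d_z>a$ and $|d_z-d_y|<\kappa$. Thus $Q\subseteq U_0$, and both $d_y$ and $d_z$ lie in $(t,t+s)$ on $Q$.

By Cauchy–Schwarz, (11) and (13),

$$s\operatorname{aff}(B_{y,t},B_{z,t})\ge\int_Q\sqrt{\omega_y\omega_z}\ge\omega_y(Q)-\Big(s\int_Q\big(\sqrt{\omega_y}-\sqrt{\omega_z}\big)^2\Big)^{1/2}\ge s-C\kappa.\qquad\blacksquare$$

### A.4 Proof of Theorem 2, part 3

Choose $\gamma$ to be a fixed power of $\eta$, high enough that the bound in Corollary 9 is at most $\eta/2$ and the error $C\gamma^c/s$ in Lemma 10 is at most $\eta$.

Consider one call Select$(Y,t)$, and let $Y_0$ be the set of vertices picked in its own loop. By step 2,

$$\operatorname{aff}(B_{y,t},B_{z,t})<1-\eta\qquad\text{for distinct }y,z\in Y_0. \tag{14}$$

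Lemma 7 gives a homogeneous set $Z\subseteq Y_0$, with some depth $a$. Suppose that $|Z|\ge\zeta^{-1/2}$. We claim that $t\ge a$.

In the initial call, $t=Js\ge D\ge a$. Any other call was created by an entry $(z_0,t+s)$. Let $\nu$ be the power density of $\delta_x-\mu_{z_0,t+s}$, which has mass at most $K$ by (5). By step 3, every $y\in Y$ satisfies

$$\eta<\operatorname{aff}(H_{y,t+s},\nu)\le\operatorname{aff}(H_{y,t},\nu)+\sqrt{sK}=\operatorname{aff}(H_{y,t},\nu)+\eta/2.$$

If $t<a$, it follows that $\int_{\{d_y<a\}}\sqrt{\omega_y\nu}>\eta/2$ for every $y\in Z$. This contradicts Corollary 9 with $\alpha=1/2$, and the claim is proved.

Since $t\ge a$, Lemma 10 provides two vertices that violate (14). We conclude that $|Z|<\zeta^{-1/2}$. By Lemma 7 and (9),

$$|Y_0|\le N:=\exp(\eta^{-C}).$$

Every call thus adds at most $N$ entries and makes at most $N$ further calls. The recursion has at most $J+1\le C\eta^{-2}$ levels. Hence, with a larger $C$,

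$$|\mathcal L(x)|\le N+N^2+\dots+N^{J+1}\le\exp(\eta^{-C}).\qquad\blacksquare$$
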